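\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\sf E}}
\def\Prob{{\sf P}}
\def\X{{\sf X}}
\def\U{{\sf U}}
\def\Z{{\sf Z}}
\def\R{\mathbb{R}}
\def\ind{\mathbb{I}}
\def\one{\mathbf{1}}
\def\T{{\sf T}}
\def\tth{\tilde\theta}
\def\uth{\underline{\theta}}
\def\hA{\widehat A}
\def\hR{\widehat R}
\def\cY{\mathcal{Y}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\eps{\varepsilon}
\def\half{\tfrac12}
\DeclareMathOperator{\trace}{trace}

\title{Zap Q-Learning without a Unique Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Zap Q-learning algorithm of Devraj and Meyn was designed to minimize asymptotic covariance. Its variance theory requires a unique optimal policy. The original theorem also imposes a summability condition on policy changes, and a projection of the gain. A variance theory is developed here without any of the three.

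When optimal actions are tied the algorithm has no linearization. Its scaled error is nevertheless a martingale, up to a remainder of smaller order. Hence there is no maximization bias at the scale $n^{-1/2}$. The scaled covariance approaches the convex hull of the optimal covariances of the individual optimal policies, and on every open set of models the algorithm minimizes worst-case asymptotic mean-square error over all estimators. Under a mild condition on the noise the limit law is identified. It comes from a diffusion with piecewise constant coefficients, and need not be Gaussian.

The bound on the bias is sharp, and singles out $n^{-3/4}$ as the step-size for the matrix gain. In an example with $m$ tied actions, the mean-square error of model-based maximum likelihood exceeds that of Zap Q-learning by a factor of order at least $\log m$.
\end{abstract}

\section{Introduction}

Q-learning estimates the solution $Q^*$ of a Bellman equation from a single trajectory, and Watkins' algorithm \cite{WD} can need a great many samples to do so. One measure of speed is the asymptotic covariance of the error $\tth_n=\theta_n-Q^*$,
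\begin{equation}
\Sigma_\theta=\lim_{n\to\infty} n\,\E[\tth_n\tth_n^\T].
\label{e:cov}
\end{equation}
Devraj and Meyn \cite{DM} showed that it is typically infinite for Watkins' algorithm with step-size $1/n$, and proposed Zap Q-learning as a remedy. Their main theorem \cite[Thm.~3.4]{DM} asserts consistency, an ODE approximation, and minimality of \eqref{e:cov} among matrix gain algorithms. It rests on three assumptions: the training chain is irreducible (Q1), the optimal policy is unique (Q2), and changes of the greedy policy satisfy a summability condition (Q3).

Subsequent work has concentrated on consistency. Chen et al.\ \cite{CDLBM} dispense with Q3 for a regularized gain, given bounded iterates, and allow nonlinear function approximation. Their treatment of the convergence rate assumes smoothness at the limit, and leaves tightness open. The Gaussian limit theory for averaged Q-learning in \cite{Li,Liu} likewise assumes Q2 or a closely related local condition.

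Assumption Q2 often fails in models with symmetries or redundant actions. The Bellman operator then has a kink at $Q^*$, and optimizing over noisy estimates creates the systematic error known as maximization bias \cite{vH}. For Q-learning with constant step-size $\alpha$, ties produce a bias of order $\sqrt\alpha$ \cite{ZHCX}. For the model-based plug-in estimator, the limit law is a piecewise linear image of a Gaussian \cite[Thm.~2]{ZDL}. Special estimators have been designed for inference on a scalar optimal value in this situation. Luedtke and van der Laan \cite{LvdL} and Shi et al.\ \cite{Shi} obtain a martingale by evaluating each estimated policy on fresh data, and Lu et al.\ \cite{Lu} smooth the Bellman equation. No limit theory with ties appears to be available for Zap Q-learning.

\paragraph{Contributions}
It is shown that the unmodified Zap recursion generates a martingale of the kind constructed in \cite{LvdL,Shi}, for the entire Q-function at once. Under Q1 alone this gives moment bounds of order $n^{-1/2}$, a sharp bound of smaller order on the bias, and a formula for the scaled covariance. Under Q2 the formula reduces to the optimal covariance of \cite{DM}.

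The optimality assertion is then extended to models with ties, in a minimax form, and the competitors are no longer restricted to matrix gain algorithms. A functional limit theorem is obtained when each state has at most one \emph{noiseless} optimal action.

\smallbreak
Section~\ref{s:toy} explains the mechanism in an elementary case. The results and the structure of their proofs are in Section~\ref{s:Q}. Two examples are worked out in Section~\ref{s:ex}, and Section~\ref{s:conc} lists what remains open. The Appendix supplies the technical proofs.

\section{Stochastic Newton-Raphson at a Tie}
\label{s:toy}

Let $\{w_n\}$ be i.i.d.\ Gaussian vectors in $\R^m$ with identity covariance, and suppose that the goal is to estimate the smallest of the $m$ means. This is a root finding problem for $\theta=(\theta(0),\dots,\theta(m))$, with observations
\[
f_{n+1}(\theta)(0)=\min_{i\ge1}\theta(i)-\theta(0),\qquad
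f_{n+1}(\theta)(i)=w_{n+1}(i)-\theta(i),\quad i\ge1 .
\]
If $i_n$ is a minimizing index for $\theta_n$, the Newton-Raphson gain is $I+e_0e_{i_n}^\T$. With step-size $1/n$ the entries $\theta_n(i)$, $i\ge 1$, are sample means, and
\[
\theta_n(0)=\frac1n\sum_{k<n}w_{k+1}(i_k).
\]
Each index is selected before the sample that evaluates it is seen. If all the means are equal, then $\theta_n(0)$ is unbiased with variance $1/n$. The maximum likelihood estimate $\min_{i\ge1}\theta_n(i)$ has bias $-\mu_m/\sqrt n$, where $\mu_m\sim\sqrt{2\log m}$ is the expected maximum of $m$ independent standard Gaussians.

In Q-learning the gain is estimated, it lags behind the greedy policy, and the policy may switch in step with the Markovian noise. The next section shows that the conclusion survives these complications.

\section{Q-Learning}
\label{s:Q}

\subsection{Notation and assumptions}

The state space $\X$ and action space $\U$ are finite. Functions on $\Z=\X\times\U$ are identified with vectors in $\R^d$. The unit vectors are $e_z$, inequalities are entrywise, and $\|\cdot\|$ is the max norm or the matrix norm it induces.

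The transition law is a stochastic matrix $P(z,x')$, $z\in\Z$, $x'\in\X$. For $q\in\R^d$ and a policy $\phi\colon\X\to\U$, write $\underline q(x)=\min_uq(x,u)$ and $S_\phi q\,(x)=q(x,\phi(x))$. Given a cost $c$ and a discount factor $\beta\in(0,1)$, the Q-function solves
\[
Q^*=c+\beta Ph^*,\qquad h^*=\underline{Q}^* .
\]
Let $\U^*(x)$ be the set of minimizers of $Q^*(x,\cdot)$, and $\Phi^*=\prod_x\U^*(x)$ the set of deterministic optimal policies. The observations are $Z_n=(X_n,U_n)$, with natural filtration $\{\cF_n\}$ and arbitrary initial distribution.

\smallbreak\noindent\textbf{Assumption Q1:} Actions are drawn from a randomized stationary policy, under which $\{Z_n\}$ is an irreducible chain on $\Z$.
\smallbreak

The invariant pmf is denoted $\varpi$, and $\Pi=\mathrm{diag}(\varpi)$. Define
\begin{gather*}
\sigma^2(z)=\beta^2\sum_{x'}P(z,x')[h^*(x')-Ph^*(z)]^2,\qquad \Sigma=\mathrm{diag}(\sigma^2/\varpi),\\
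R_\phi=(I-\beta PS_\phi)^{-1},\qquad \Sigma_\phi=R_\phi\Sigma R_\phi^\T .
\end{gather*}
If $\Phi^*=\{\phi\}$, then $\Sigma_\phi$ is the optimal covariance $\Sigma^*$ of \cite{DM}. The following relaxation of Q2 is imposed only where stated.

\smallbreak\noindent\textbf{Assumption Q2$'$:} For each $x$, at most one $u\in\U^*(x)$ has $\sigma^2(x,u)=0$.
\smallbreak

For random vectors or matrices, $\|H\|_p=\E[\|H\|^p]^{1/p}$. The notation $H_n=O_*(a_n)$ means that $\sup_{n\ge1}\|H_n\|_p/a_n<\infty$ for every finite $p$. Such bounds can be multiplied and summed, by the inequalities of H\"older and Minkowski. A sequence is \emph{negligible} if it is $O_*(n^{-s})$ for every $s$. Constants $C<\infty$ and $c_0>0$ may change from line to line. They depend on the model, the step-sizes and $\theta_0$, but not on $n$.

\subsection{Zap Q-learning}

The step-sizes are those of \cite{DM}: $\alpha_n=1/n$ and $\gamma_n=n^{-\rho}$, with $\rho\in(\half,1)$. Let $\theta_0\in\R^d$ be deterministic, $\psi_n=e_{Z_n}$, and let $\phi_n$ be a greedy policy for $\theta_n$, with ties broken by any fixed rule. The algorithm is
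\begin{equation}
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_{n+1}G_{n+1}f_{n+1}(\theta_n),&
f_{n+1}(\theta)&=[c(Z_n)+\beta\uth(X_{n+1})-\theta(Z_n)]\psi_n,\\
\hA_{n+1}&=\hA_n+\gamma_{n+1}[A_{n+1}-\hA_n],&
A_{n+1}&=\psi_n[\beta e_{(X_{n+1},\phi_n(X_{n+1}))}-\psi_n]^\T,
\end{aligned}
\label{e:zap}
\end{equation}
where $G_n=-\hA_n^{-1}$ if the inverse exists, and $G_n=0$ otherwise. Since $\gamma_1=1$, there is no loss in taking $\hA_0=0$.

No projection is used. Theorem~\ref{t:main} also holds for a \emph{projected gain}. This means a bounded adapted sequence that equals $-\hA_n^{-1}$ whenever $\|\hA_n^{-1}\|\le \bar b$, for a constant $\bar b>1/((1-\beta)\min\varpi)$.

\subsection{Main results}

Denote $Y_n=n\tth_n$, extended to real times by linear interpolation, and
\[
\kappa=\max\{1-\rho,\ \rho-\half\}\in[\tfrac14,\half).
\]
For $y\in\R^d$ define $\phi[y]\in\Phi^*$ as follows: $\phi[y](x)$ is the first minimizer of $y(x,\cdot)$ \emph{over $\U^*(x)$}, in a fixed ordering of $\U$. With $W$ a standard Brownian motion in $\R^d$, consider
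\begin{equation}
d\cY_t=R_{\phi[\cY_t]}\Sigma^{1/2}\,dW_t,\qquad \cY_0=0 .
\label{e:sde}
\end{equation}
A weak solution is the same thing as a continuous martingale, started at zero, with quadratic variation $\int_0^t\Sigma_{\phi[\cY_s]}\,ds$.

\begin{theorem}
\label{t:main}
Under Assumption Q1, the following hold for the algorithm \eqref{e:zap}.
\begin{enumerate}[\upshape(i)]
\item There is a martingale $\{M_n\}$, with $M_0=0$ and uniformly bounded increments, such that
\[
n\tth_n=M_n+O_*(n^\kappa).
\]
Consequently $\tth_n=O_*(n^{-1/2})$, $\theta_n\to Q^*$ a.s., and $\E[\tth_n]=O(n^{\kappa-1})=o(n^{-1/2})$.

\item Let $p_n(\phi)=n^{-1}\sum_{k<n}\Prob\{\phi_k=\phi\}$. Then $\sum_{\phi\in\Phi^*}p_n(\phi)=1-O(1/n)$, and
\[
n\,\E[\tth_n\tth_n^\T]=\sum_{\phi\in\Phi^*}p_n(\phi)\Sigma_\phi+O(n^{-(1-2\kappa)/8}).
\]

\item The processes $\{n^{-1/2}Y_{nt}:t\ge0\}$ are tight in $C([0,\infty),\R^d)$, and every limit point is a weak solution of \eqref{e:sde}.

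\item If Q2$'$ also holds, then the solution of \eqref{e:sde} is unique in law. The processes in (iii) converge to it, $\sqrt n\,\tth_n\to\cY_1$ in distribution with all moments, and the limit \eqref{e:cov} exists:
\[
\Sigma_\theta=\sum_{\phi\in\Phi^*}\Prob\{\phi[\cY_1]=\phi\}\,\Sigma_\phi .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The expansion in (i) is Prop.~\ref{t:boot}. Its consequences follow from Burkholder's inequality and the Borel--Cantelli lemma. Parts (ii)--(iv) are derived from Lemma~\ref{t:ident} in Appendix~\ref{s:limit}.
\end{proof}

The theorem contains \cite[Thm.~3.4]{DM}. Under Q2, part (ii) gives $\Sigma_\theta=\Sigma^*$. Moreover $-\Pi^{-1}\hA_n\theta_n\to c$ a.s.\ by Prop.~\ref{t:boot}. The ODE approximation of \cite{DM} concerns the limit of large initial time, so it holds with the constant solution.

To formulate optimality, fix $\beta$, the training policy, the initial distribution and the support of $P$, so that Q1 holds. Let $\mathcal M$ be the set of all models $(P,c)$ with this support. An \emph{estimator} is any sequence of functions $\hat\theta_n$ of $(c,Z_0,\dots,Z_n)$. For a positive semi-definite matrix $\Omega$, its asymptotic risk is
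\[
\varrho(\hat\theta;P,c)=\limsup_{n\to\infty}\,n\,\E\bigl[(\hat\theta_n-Q^*)^\T\Omega(\hat\theta_n-Q^*)\bigr].
\]

\begin{theorem}
\label{t:minimax}
For every such $\Omega$ and every non-empty open set $\mathcal O\subset\mathcal M$, the estimates \eqref{e:zap} satisfy
\[
\sup_{\mathcal O}\varrho(\theta;P,c)
=\min_{\hat\theta}\ \sup_{\mathcal O}\varrho(\hat\theta;P,c)
=\sup_{\mathcal O}\ \max_{\phi\in\Phi^*}\trace(\Omega\Sigma_\phi).
\]
\end{theorem}

The proof is in Appendix~\ref{s:minimax}. This property does not follow from efficiency at models satisfying Q2: Section~\ref{s:many} shows that maximum likelihood lacks it.

Both terms in the definition of $\kappa$ are needed. The first is caused by correlation between the gain and the current sample, and the second by the lag of the gain at a tie.

\begin{proposition}
\label{t:sharp}
\begin{enumerate}[\upshape(i)]
\item In the two-state model of Section~\ref{s:many} with a single action,
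$n^\rho\,\E[\tth_n]\to\frac{\beta^2}{2(1-\rho)}(-1,1)^\T$.
\item Suppose that Q1 and Q2$'$ hold, $|\Phi^*|>1$, and $\rho>3/4$. Then $\one^\T\E[\tth_n]\le-c_0n^{\rho-3/2}$ for all large $n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{s:sharp}. Thus for each $\rho$ there is a model with bias of exact order $n^{\kappa-1}$. This worst-case order is minimized only by $\rho=3/4$, where it is $n^{-3/4}$.

\subsection{Overview of proofs}

Assumption Q1 is in force from here on.

\subsubsection{Representation of the gain}

In \cite{DM}, Assumption Q3 is used to average $\hA_n$ over the Markovian noise. Here only the transition counts are averaged, and the dependence on the policies is kept exact. The weights $w_{k,n}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j)$, $1\le k\le n$, are positive and sum to one. Define
\begin{gather*}
N_n(z,(x',u'))=\sum_{k=1}^nw_{k,n}\ind\{Z_{k-1}=z,\ X_k=x',\ \phi_{k-1}(x')=u'\},\\
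F_n(z,x')=\sum_{u'}N_n(z,(x',u')),\qquad D_n(z)=\sum_{x'}F_n(z,x').
\end{gather*}
Then $\hA_n=\beta N_n-D_n$, with $D_n$ regarded as a diagonal matrix. Let $\nu_n(u'\mid z,x')=N_n(z,(x',u'))/F_n(z,x')$, taken to be uniform in $u'$ if the denominator vanishes, and set
\[
K_n(z,(x',u'))=P(z,x')\nu_n(u'\mid z,x'),\qquad R_n=(I-\beta K_n)^{-1},\qquad \hR_n=G_n\Pi .
\]
The matrix $K_n$ is stochastic, so $R_n\ge I$ entrywise and $\|R_n\|=1/(1-\beta)$.

Between times $n$ and $n+1$ only the pmf $\nu_n(\cdot\mid Z_n,X_{n+1})$ changes. It moves toward the point mass at $\phi_n(X_{n+1})$ by the fraction
\[
\eta_{n+1}=\gamma_{n+1}/F_{n+1}(Z_n,X_{n+1})\in[\gamma_{n+1},1].
\]

\begin{lemma}
\label{t:gain}
\begin{enumerate}[\upshape(i)]
\item $\|\theta_n\|\le Cn^{a_0}$ for some deterministic $a_0\ge0$ and all $n\ge1$.
\item There are events $\cG_n$, with $\ind_{\cG_n^c}$ negligible, on which $\eta_n\le C\gamma_n$ and $K_n\le CN_n$.
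\item $\hR_n-R_n=O_*(n^{-\rho/2})$, and the increments of $K_n$, $R_n$ and $\hR_n$ are $O_*(n^{-\rho})$.
\end{enumerate}
\end{lemma}

\subsubsection{Martingale approximation}

Two non-negative vectors measure how far $K_n$ is from being optimal, and from being greedy:
\[
J_n=K_nQ^*-Ph^*,\qquad L_n=K_n\theta_n-P\uth_n .
\]
We have $L_n(z)=\sum_{x'}\ell_n(z,x')$, where
\[
\ell_n(z,x')=\sum_{u'}K_n(z,(x',u'))[\theta_n(x',u')-\uth_n(x')]\ge0 .
\]
The update of $\nu_n$ gives the identity
\begin{equation}
T_{n+1}:=(K_n-K_{n+1})\theta_n=\eta_{n+1}\ell_n(Z_n,X_{n+1})\psi_n\ge0 .
\label{e:T}
\end{equation}
The Bellman error $B_n=c+\beta P\uth_n-\theta_n$ can be written in two ways:
\begin{equation}
B_n=\beta P(\uth_n-h^*)-\tth_n=-(I-\beta K_n)\tth_n+\beta(J_n-L_n).
\label{e:B}
\end{equation}

Let $\chi_{n+1}(z,x')=\ind\{Z_n=z,X_{n+1}=x'\}-\varpi(z)P(z,x')$. Then $\Pi^{-1}f_{n+1}(\theta_n)=B_n+\xi_{n+1}+\zeta_{n+1}$, with
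\begin{align*}
\xi_{n+1}&=\beta[h^*(X_{n+1})-Ph^*(Z_n)]\Pi^{-1}\psi_n,\\
\zeta_{n+1}&=\sum_{z,x'}\chi_{n+1}(z,x')\bigl[\beta(\uth_n-h^*)(x')-\tth_n(z)\bigr]\Pi^{-1}e_z .
\end{align*}
The $\xi_{n+1}$ are bounded martingale differences, and $\xi_{n+1}\xi_{n+1}^\T-\Sigma$ is a linear combination of the $\chi_{n+1}(z,x')$ with constant matrix coefficients. Define the remainder $r_{n+1}$ through
\begin{equation}
(n+1)(\theta_{n+1}-\theta_n)=\hR_{n+1}(B_n+\xi_{n+1}+\zeta_{n+1})=R_n(B_n+\xi_{n+1})+r_{n+1}.
\label{e:r}
\end{equation}
Combining \eqref{e:B} and \eqref{e:r} gives the recursion on which the analysis is based:
\begin{align}
Y_{n+1}-Y_n&=R_n\xi_{n+1}+(\tth_n+R_nB_n)+r_{n+1}\label{e:Y1}\\
&=R_n\xi_{n+1}+\beta R_n(J_n-L_n)+r_{n+1}.\label{e:Y2}
\end{align}
The martingale in Theorem~\ref{t:main} is $M_n=\sum_{k<n}R_k\xi_{k+1}$.

\begin{lemma}
\label{t:rem}
Suppose that $\tth_n=O_*(n^a)$ for some $a\ge-\half$.
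\begin{enumerate}[\upshape(i)]
\item If $a<0$, then $\ind\{\phi_n\notin\Phi^*\}$ and $J_n$ are negligible.
\item For $H_k\equiv I$, and for $H_k\equiv K_k$,
\[
\sum_{k<n}H_kr_{k+1}=\sum_{k<n}H_k(\hR_{k+1}-\hR_k)\xi_{k+1}+O_*(n^{a+1-\rho/2}),
\]
and the sum on the right is $O_*(n^{1-\rho})$.
\item $\sum_{k<n}\|L_k\|=O_*(n^{a+\rho}+n^{a+1-\rho/2})$.
\end{enumerate}
\end{lemma}

The lemma allows the exponent to be lowered in finitely many steps from $a_0$ to $-\half$.

\begin{proposition}
\label{t:boot}
We have $\tth_n=O_*(n^{-1/2})$, and both $Y_n-M_n$ and $\sum_{k<n}\|L_k\|$ are $O_*(n^\kappa)$. Moreover, $-\Pi^{-1}\hA_n\theta_n=c+O_*(n^{-\rho/2})$.
\end{proposition}

\subsubsection{Identification of the covariance}

It remains to compare $\Lambda_k=R_k\Sigma R_k^\T$ with the matrices $\Sigma_\phi$. The matrix $K_k$ can mix two actions only while their estimates are close. A martingale accumulates little quadratic variation near a single level, so this mixing has little effect on the covariance.

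Call $\phi\in\Phi^*$ \emph{$\tau$-greedy for $y$} if $y(x,\phi(x))\le y(x,u)+\tau$ for all $x$ and all $u\in\U^*(x)$. Let
\[
\omega_k(\tau)=\max\{\|\Lambda_k-\Sigma_\phi\|:\ \phi\text{ is $\tau$-greedy for }M_k\}.
\]

\begin{lemma}
\label{t:ident}
Uniformly over $n\ge1$ and $n^{1/4}\le\tau\le n^{1/2}$,
\[
\frac1n\sum_{k<n}\E[\omega_k(\tau)^2]\le C\Bigl(\frac{\tau}{\sqrt n}+\frac{n^\kappa}{\tau}\Bigr).
\]
\end{lemma}

\section{Examples}
\label{s:ex}

\subsection{A single tie}

With exactly two optimal policies the covariance has a closed form. Denote $\Delta_\phi=\det(I-\beta PS_\phi)>0$.

\begin{proposition}
Suppose that Q1 and Q2$'$ hold and $\Phi^*=\{\phi,\phi'\}$. Then
\[
\Sigma_\theta=\frac{\Delta_\phi\Sigma_\phi+\Delta_{\phi'}\Sigma_{\phi'}}{\Delta_\phi+\Delta_{\phi'}} .
\]
If $\Delta_\phi\ne\Delta_{\phi'}$, the limit law of $\sqrt n\,\tth_n$ is not Gaussian.
\end{proposition}

\begin{proof}
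The policies differ at a single state $x$. Let $v=e_{(x,\phi(x))}-e_{(x,\phi'(x))}$. The martingale $v^\T\cY_t$ has volatility $\varsigma=(v^\T\Sigma_\phi v)^{1/2}$ when it is negative and $\varsigma'=(v^\T\Sigma_{\phi'}v)^{1/2}$ when it is positive. Both are non-zero by Lemma~\ref{t:pos}. It is therefore an oscillating Brownian motion started at zero. Its law at time one has a density, and gives the negative half-line mass $\varsigma'/(\varsigma+\varsigma')$ \cite{KW}.

Since $R_{\phi'}^{-1}=R_\phi^{-1}+\beta P(\cdot,x)v^\T$, the matrix determinant lemma gives
\[
v^\T R_\phi R_{\phi'}^{-1}=\bigl(1+\beta v^\T R_\phi P(\cdot,x)\bigr)v^\T=(\Delta_{\phi'}/\Delta_\phi)\,v^\T .
\]
Hence $\varsigma\Delta_\phi=\varsigma'\Delta_{\phi'}$, and $\Prob\{v^\T\cY_1<0\}=\Delta_\phi/(\Delta_\phi+\Delta_{\phi'})$. The formula now follows from Theorem~\ref{t:main}~(iv). For a non-degenerate centered Gaussian this probability would be $\half$.
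\end{proof}

\subsection{Many ties}
\label{s:many}

Take $\X=\{0,1\}$, $|\U|=m$, $P\equiv\half$ and $c(x,u)=x$, with actions sampled uniformly. Every policy is optimal, $h^*(1)-h^*(0)=1$, and $\Sigma=\varsigma^2I$ with $\varsigma^2=\beta^2m/2$. The maximum likelihood estimator $\widehat Q_n$ solves the Bellman equation for the empirical transition matrix $\widehat P_n$.

\begin{proposition}
For $\beta\ge\half$, $m\ge2$ and $\Omega=I$,
\[
\varrho(\widehat Q;P,c)\ge\half\mu_m^2\,\varrho(\theta;P,c),\qquad\text{where }\half\mu_m^2\sim\log m .
\]
\end{proposition}

\begin{proof}
Let $\lambda=\beta/(1-\beta)\ge1$. Each $PS_\phi$ is idempotent, so $R_\phi=I+\lambda PS_\phi$. The trace of $\Sigma_\phi$ is the same for all $\phi$, and Theorem~\ref{t:main}~(ii) gives
\[
\varrho(\theta;P,c)=d\varsigma^2(1+\lambda/m+\lambda^2/2)\le2d\varsigma^2\lambda^2 .
\]
Because all actions are optimal, $y_n=\sqrt n(\widehat Q_n-Q^*)$ solves
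\[
y_n=\beta\sqrt n(\widehat P_n-P)h^*+\beta\widehat P_n\underline y_n .
\]
The first term converges in distribution to $w\sim\mathcal N(0,\varsigma^2I)$. By continuity of the fixed point, $y_n$ converges in distribution to $w+\half\lambda[\underline w(0)+\underline w(1)]\one$, whose mean is $-\lambda\varsigma\mu_m\one$. The inequalities of Fatou and Jensen give $\varrho(\widehat Q;P,c)\ge d\varsigma^2\lambda^2\mu_m^2$.
\end{proof}

Each $\Sigma_\phi$ is continuous in the model. So for large $m$, maximum likelihood fails to attain the minimum in Theorem~\ref{t:minimax} on every sufficiently small neighborhood of this example.

\section{Conclusions}
\label{s:conc}

Zap Q-learning keeps its $n^{-1/2}$ rate, its lack of first-order bias and a minimax property when the optimal policy is not unique. Three limitations should be noted.

First, without Q2$'$ it is not shown that \eqref{e:sde} has a unique solution, or that the weights $p_n$ converge. Theorem~\ref{t:main}~(i)--(iii) and Theorem~\ref{t:minimax} do not depend on this.

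Second, the results concern a fixed model as $n\to\infty$, and the constants depend on the gap between optimal and sub-optimal actions. Asymptotic unbiasedness cannot be expected to hold uniformly near a tie for any estimator \cite{HP}. In Theorem~\ref{t:minimax} the supremum is taken after the limit. No claim is made for the opposite order, or for minimality at an individual model with ties.

Third, the proofs use the non-negativity of $R_n$, which is special to the tabular setting. Function approximation remains open.

\appendix
\section{Appendices}

\subsection{Averaging and the matrix gain}

Markovian noise is handled with Poisson's equation, in the usual way \cite{BMP}.

\begin{lemma}
\label{t:avg}
For any adapted sequence $\{H_k\}$, any $(z,x')$, and $p\ge2$,
\[
\Bigl\|\sum_{k<n}H_k\chi_{k+1}(z,x')\Bigr\|_p\le C_p\Bigl[\Bigl(\sum_{k<n}\|H_k\|_p^2\Bigr)^{1/2}+\sum_{0<k<n}\|H_k-H_{k-1}\|_p\Bigr].
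\]
In particular, if $a\ge-\half$, $H_k=O_*(k^a)$ and $H_{k+1}-H_k=O_*(k^{a-1/2})$, then the sum is $O_*(n^{a+1-\rho/2})$.
\end{lemma}

\begin{proof}
The conditional mean $\E[\chi_{k+1}(z,x')\mid\cF_k]$ is a function of $Z_k$ with zero mean under $\varpi$. Let $g$ solve Poisson's equation for this function. Then $\chi_{k+1}(z,x')$ is the sum of $g(Z_k)-g(Z_{k+1})$ and a bounded martingale difference. Apply summation by parts to the first term, and the inequalities of Burkholder and Minkowski to the second. In the special case the bound is $O(n^{a+1/2}\log(n+1))$, and $\rho<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:gain}]
If some $D_n(z)$ vanishes then $\hA_n$ has a zero row. Otherwise $D_n^{-1}N_n$ is stochastic, and
\begin{equation}
-\hA_n^{-1}=(I-\beta D_n^{-1}N_n)^{-1}D_n^{-1}.
\label{e:inv}
\end{equation}

(i) By \eqref{e:inv},
\[
1+\|\theta_k\|\le(1+\|\theta_{k-1}\|)\Bigl(1+\frac{C}{kD_k(Z_{k-1})}\Bigr).
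\]
Fix $z$, write $\iota_k=\ind\{Z_{k-1}=z\}$, and let $k_0$ be the first $k$ with $\iota_k=1$, so that $D_{k_0}(z)=\gamma_{k_0}$. For $k>k_0$, the inequality $1-t\le-\log t$ gives
\[
\frac{\gamma_k\iota_k}{D_k(z)}=1-\frac{(1-\gamma_k)D_{k-1}(z)}{D_k(z)}\le\log D_k(z)-\log D_{k-1}(z)+C\gamma_k .
\]
Multiply by the decreasing sequence $k^{\rho-1}$ and sum by parts. Since $\log D_k(z)\le0$,
\[
\sum_{k=k_0}^n\frac{\iota_k}{kD_k(z)}\le1+(k_0+1)^{\rho-1}\rho\log k_0+C\log n\le C(1+\log n).
\]
Summing over $z$ proves (i). For a projected gain the growth factor is $1+C/k$, and (i) is immediate.

(ii) The weights are non-decreasing in $k$, because $w_{k,n}/w_{k+1,n}=((k+1)^\rho-1)/k^\rho\le1$. So their total variation and the sum of their squares are both at most $\gamma_n$. Since $F_n-\Pi P=\sum_kw_{k,n}\chi_k$, Lemma~\ref{t:avg} gives
\[
\eps_n:=\|F_n-\Pi P\|=O_*(n^{-\rho/2}).
\]
Let $\cG_n=\{\eps_n\le\bar\eps\}$, where $\bar\eps>0$ is at most half of the smallest positive entry of $\Pi P$. Markov's inequality shows that $\ind_{\cG_n^c}$ is negligible. On $\cG_n$ we have $F_n\ge\half\Pi P$, which implies both bounds in (ii).

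(iii) By (ii) we have $\|K_{n+1}-K_n\|\le2\eta_{n+1}=O_*(n^{-\rho})$, and the same order follows for the increments of $R_n$. The definitions give $\|N_n-\Pi K_n\|=\eps_n$ and $\|D_n-\Pi\|\le\eps_n$, so
\begin{equation}
\|\hA_n+\Pi(I-\beta K_n)\|\le2\eps_n .
\label{e:AK}
\end{equation}
On $\cG_n$, \eqref{e:inv} gives $\|\hA_n^{-1}\|\le1/((1-\beta)(\min\varpi-\bar\eps))$. In particular, a projection is inactive there if $\bar\eps$ is small enough. Hence $\|\hR_n-R_n\|\le C\eps_n$ on $\cG_n$, and on $\cG_n\cap\cG_{n+1}$,
\begin{equation}
G_{n+1}-G_n=\gamma_{n+1}G_{n+1}(A_{n+1}-\hA_n)G_n=O(\gamma_n).
\label{e:dG}
\end{equation}
The complementary events contribute negligibly, provided $G_n=O_*(n^\rho)$. This is trivial for a projected gain. Otherwise, suppose the last visit to $z$ before time $n$ occurs at time $n-1-i$. Then
\[
D_n(z)\ge w_{n-i,n}\ge\gamma_n\prod_{j=2}^{i+1}(1-\gamma_j)\ge\gamma_n\exp(-Ci^{1-\rho}).
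\]
By irreducibility this event has probability at most $Ce^{-c_0i}$. Summing over $i$ and using \eqref{e:inv} gives $G_n=O_*(n^\rho)$.
\end{proof}

\subsection{Proof of the martingale approximation}

\begin{proof}[Proof of Lemma~\ref{t:rem}]
(i) The policy $\phi_n$ is optimal whenever $\|\tth_n\|$ is below a positive constant. So $\ind\{\phi_n\notin\Phi^*\}$ is negligible, by Markov's inequality. The vector $J_n$ is bounded, and on $\cG_n$,
\[
\|J_n\|\le C\sum_{k=1}^nw_{k,n}\ind\{\phi_{k-1}\notin\Phi^*\}.
\]
The weights with $k\le n/2$ sum to at most $\exp(-n^{1-\rho}/2)$, and (i) follows.

For every $a\ge-\half$ we now have $J_n=O_*(n^a)$. By \eqref{e:B} and \eqref{e:r},
\[
B_n,\ L_n,\ \zeta_{n+1}=O_*(n^a),\qquad\theta_{n+1}-\theta_n=O_*(n^{-1}+n^{a-1})=O_*(n^{a-1/2}).
\]

(ii) From \eqref{e:r},
\[
r_{k+1}=(\hR_{k+1}-\hR_k)\xi_{k+1}+(\hR_k-R_k)\xi_{k+1}+(\hR_{k+1}-R_k)(B_k+\zeta_{k+1})+R_k\zeta_{k+1}.
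\]
Multiply by $H_k$ and sum, using Lemma~\ref{t:gain}~(iii). The first term contributes $O_*(n^{1-\rho})$. The second gives a martingale of size $O_*(n^{(1-\rho)/2})$, and $(1-\rho)/2\le a+1-\rho/2$. The third term is $O_*(k^{a-\rho/2})$, so it contributes $O_*(n^{a+1-\rho/2})$. In the fourth term, the coefficient of each $\chi_{k+1}(z,x')$ is adapted and $O_*(k^a)$, with increments $O_*(k^{a-\rho}+k^{a-1/2})$. Lemma~\ref{t:avg} applies to it because $\rho>\half$.

(iii) The sequence $\ell_k(z,x')$ is $O_*(k^a)$. Its increments are at most $\eta_{k+1}\ell_k(z,x')+2\|\theta_{k+1}-\theta_k\|=O_*(k^{a-1/2})$ in absolute value. It vanishes when $P(z,x')=0$, so that
\[
c_0\|L_k\|\le\sum_{z,x'}\varpi(z)P(z,x')\ell_k(z,x')=\ell_k(Z_k,X_{k+1})-\sum_{z,x'}\chi_{k+1}(z,x')\ell_k(z,x').
\]
Lemma~\ref{t:avg}, the identity \eqref{e:T}, and $\eta_{k+1}\ge\gamma_{k+1}$ then give
\[
c_0\sum_{k<n}\|L_k\|\le\sum_{k<n}(k+1)^\rho\one^\T T_{k+1}+O_*(n^{a+1-\rho/2}).
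\]
Let $V_k=K_k\theta_k-Ph^*=K_k\tth_k+J_k=O_*(k^a)$. Then
\begin{equation}
T_{k+1}=V_k-V_{k+1}+K_{k+1}(\theta_{k+1}-\theta_k).
\label{e:V}
\end{equation}
Since $a+\rho>0$, summation by parts gives $\sum_{k<n}(k+1)^\rho(V_k-V_{k+1})=O_*(n^{a+\rho})$. Also, because $k^{-\rho}\le k^a$,
\[
(k+1)^\rho K_{k+1}(\theta_{k+1}-\theta_k)=(k+1)^{\rho-1}\bigl[K_k\hR_k\xi_{k+1}+O_*(k^a)\bigr].
\]
The martingale terms sum to $O_*(n^{\rho-1/2})$, and the others to $O_*(n^{a+\rho})$. This proves (iii).
\end{proof}

The first step of the next proof follows the pattern of Tsitsiklis' analysis of optimistic policy iteration \cite{Tsi}: bound the Bellman error from one side, and then use contraction. The vector $b_n$ below is a version of the quantity $c-\widehat C_n$ in \cite{DM}.

\begin{proof}[Proof of Prop.~\ref{t:boot}]
Let $\delta=\min\{1-\rho,\ \rho/2,\ (1-\beta)/2\}$. If $\tth_n=O_*(n^a)$ with $a\ge-\half$, then \eqref{e:Y2} and Lemma~\ref{t:rem} give
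\begin{equation}
Y_n=M_n+\beta\sum_{k<n}R_kJ_k+O_*(n^{1-\rho}+n^{a+\rho}+n^{a+1-\rho/2}),
\label{e:exp}
\end{equation}
in which $M_n=O_*(\sqrt n)$.

\emph{Step 1: if $a\ge0$, then $\tth_n=O_*(n^{a-\delta})$.} Put $s=1+a-\delta$, so that $s>\max\{\beta,\half\}$. Since $R_kJ_k\ge0$, \eqref{e:exp} shows that the negative part of $Y_n$ is $O_*(n^s)$.

Let $b_n=c-(I-\beta K_n)\theta_n=B_n+\beta L_n$. Then
\[
b_{n+1}-b_n=-(I-\beta K_{n+1})(\theta_{n+1}-\theta_n)-\beta T_{n+1}.
\]
Drop the last term using \eqref{e:T}, replace $K_{n+1}$ by $K_n$, and apply \eqref{e:r}:
\[
(n+1)b_{n+1}-nb_n\le\beta L_n-\xi_{n+1}-(I-\beta K_n)r_{n+1}+O_*(n^{a-\rho}).
\]
By Lemma~\ref{t:rem}, the partial sums of the right-hand side are $O_*(n^s)$. As $B_n\le b_n$, the positive part satisfies $B_n^+=O_*(n^{s-1})$. Using \eqref{e:B} and $R_n-I\ge0$,
\[
\tth_n+R_nB_n\le\beta P(\uth_n-h^*)+(R_n-I)B_n^+\le\beta\|\tth_n\|\one+O_*(n^{s-1}).
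\]
Substitute this in \eqref{e:Y1} and sum. Together with the bound on the negative part of $Y_n$, this gives for each $p$,
\[
n\|\tth_n\|_p\le\beta\sum_{k<n}\|\tth_k\|_p+C_pn^s .
\]
Thus $t_n=\sum_{k\le n}\|\tth_k\|_p$ satisfies $t_n\le(1+\beta/n)t_{n-1}+C_pn^{s-1}$. Hence $t_n\le C_p\sum_{k=1}^n(n/k)^\beta k^{s-1}=O(n^s)$, because $s>\beta$. The last display then gives $\|\tth_n\|_p=O(n^{s-1})$.

\emph{Step 2.} Starting from Lemma~\ref{t:gain}~(i), finitely many applications of Step~1 give an exponent $a\in[-\delta,0)$. For any $a\in[-\half,0)$, Lemma~\ref{t:rem}~(i) shows that $\sum_{k<n}R_kJ_k=O_*(1)$, and \eqref{e:exp} improves $a$ to $\max\{-\half,a-\delta\}$. So $a=-\half$ is reached in finitely many steps. With this value, \eqref{e:exp} and Lemma~\ref{t:rem}~(iii) give the two bounds $O_*(n^\kappa)$.

Finally, $b_n=B_n+\beta L_n=O_*(n^{-1/2})$, and the last assertion follows from \eqref{e:AK}.
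\end{proof}

\subsection{Covariance and diffusion limit}
\label{s:limit}

\begin{proof}[Proof of Lemma~\ref{t:ident}]
For a fixed vector $v$, let $g_k=v^\T M_k$. The first claim is the occupation bound
\begin{equation}
\sum_{k<n}\E\bigl[v^\T\Lambda_kv\ \ind\{|g_k|\le\tau\}\bigr]\le C\tau\sqrt n .
\label{e:occ}
\end{equation}
The function $\varphi(t)=\sqrt{\tau^2+t^2}$ satisfies $0\le\varphi''\le1/\tau$ and $|\varphi'''|\le3/\tau^2$ everywhere, and $\varphi''\ge1/(3\tau)$ on $[-\tau,\tau]$. The martingale $\{g_k\}$ has bounded increments, so Taylor's formula gives
\[
\half\sum_{k<n}\E\bigl[\varphi''(g_k)\,v^\T R_k\xi_{k+1}\xi_{k+1}^\T R_k^\T v\bigr]\le\E[\varphi(g_n)]-\varphi(0)+Cn/\tau^2\le C\sqrt n .
\]
Use Lemma~\ref{t:avg} to replace $\xi_{k+1}\xi_{k+1}^\T$ by $\Sigma$. The coefficients are bounded by $C/\tau$, and their increments have $L^2$ norm at most $C(\tau^{-2}+\tau^{-1}k^{-\rho})$. The replacement therefore costs $O(\sqrt n)$, and \eqref{e:occ} follows.

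Now let $\phi$ be $\tau$-greedy for $M_k$, and put $v_{x,u}=e_{(x,u)}-e_{(x,\phi(x))}$. We have $R_k-R_\phi=\beta R_\phi(K_k-PS_\phi)R_k$, and row $z$ of $K_k-PS_\phi$ is $\sum_{x,u}K_k(z,(x,u))v_{x,u}^\T$. By Jensen's inequality,
\[
\|\Lambda_k-\Sigma_\phi\|^2\le C\|(R_k-R_\phi)\Sigma^{1/2}\|^2\le C\sum_{z,x,u}K_k(z,(x,u))\,v_{x,u}^\T\Lambda_kv_{x,u}.
\]
The matrices $\Lambda_k$ are bounded, so the terms with $u\notin\U^*(x)$ contribute at most $C\|J_k\|$. Suppose next that $u\in\U^*(x)$ and $|v_{x,u}^\T M_k|>\tau$. Then $v_{x,u}^\T M_k>\tau$ since $\phi$ is $\tau$-greedy, and $v_{x,u}^\T Q^*=0$. Consequently,
\[
\tau\le v_{x,u}^\T Y_k+2\|Y_k-M_k\|\le k[\theta_k(x,u)-\uth_k(x)]+2\|Y_k-M_k\| .
\]
These terms contribute at most $C(k\|L_k\|+\|Y_k-M_k\|)/\tau$. Altogether,
\[
\omega_k(\tau)^2\le C\Bigl[\|J_k\|+\frac{k\|L_k\|+\|Y_k-M_k\|}{\tau}+\sum_vv^\T\Lambda_kv\ \ind\{|v^\T M_k|\le\tau\}\Bigr],
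\]
where $v$ ranges over the finitely many vectors $e_{(x,u)}-e_{(x,u')}$. Take expectations and sum, using Lemma~\ref{t:rem}~(i), Prop.~\ref{t:boot} and \eqref{e:occ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}~(ii)]
The first assertion follows from Lemma~\ref{t:rem}~(i). By Lemmas~\ref{t:gain} and~\ref{t:avg},
\begin{equation}
\sum_{k<n}R_k\xi_{k+1}\xi_{k+1}^\T R_k^\T=\sum_{k<n}\Lambda_k+O_*(\sqrt n).
\label{e:qv}
\end{equation}
The left-hand side has mean $\E[M_nM_n^\T]$, so part (i) gives
\[
n\,\E[\tth_n\tth_n^\T]=\frac1n\sum_{k<n}\E[\Lambda_k]+O(n^{\kappa-1/2}).
\]
Take $\tau=n^{1/4+\kappa/2}$. The policy $\phi_k$ is $\tau$-greedy for $M_k$ unless $\phi_k\notin\Phi^*$ or $2\|Y_k-M_k\|>\tau$. Since $\tau/n^\kappa$ is a positive power of $n$, the probabilities of these exceptions sum to $O(1)$ over $k<n$. Lemma~\ref{t:ident} and the Cauchy--Schwarz inequality give
\[
\frac1n\sum_{k<n}\E\|\Lambda_k-\Sigma_{\phi_k}\|=O(n^{-(1-2\kappa)/8}).\qedhere
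\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}~(iii)]
Fix an integer $t_0\ge1$. The $L^p$ norm of $\max_{k\le nt_0}\|Y_k-M_k\|$ is $O(n^{\kappa+1/p})$, which is $o(\sqrt n)$ for large $p$. It is therefore enough to consider the interpolated process $M^n_t=n^{-1/2}M_{nt}$. Let $\Gamma^n_t=\int_0^t\Lambda_{\lfloor ns\rfloor}\,ds$.

The pairs $(M^n,\Gamma^n)$ are tight, since $\E\|M^n_t-M^n_s\|^4\le C|t-s|^2$ and the $\Gamma^n$ are uniformly Lipschitz. Let $(\cY,\Gamma)$ be a limit point. Both $M_n$, and $M_nM_n^\T$ minus the left-hand side of \eqref{e:qv}, are martingales. By \eqref{e:qv} and uniform integrability, $\cY$ and $\cY\cY^\T-\Gamma$ are martingales for the filtration of the pair. So $\Gamma$ is the quadratic variation of $\cY$.

By Skorokhod's representation we may assume that convergence along the subsequence is a.s.\ uniform on $[0,t_0]$. The variables $\omega_k(\tau)$ are functions of the paths $(M^n,\Gamma^n)$, so Lemma~\ref{t:ident} remains valid. Fix $\eps\in(0,1)$. Almost surely, for all large $n$ and all $s\le t_0$, the policy $\phi[\cY_s]$ is $\eps\sqrt n$-greedy for $M_{\lfloor ns\rfloor}$. Fatou's lemma and Lemma~\ref{t:ident} give
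\[
\E\Bigl[\sup_{t\le t_0}\Bigl\|\Gamma_t-\int_0^t\Sigma_{\phi[\cY_s]}\,ds\Bigr\|\Bigr]\le\liminf_n\frac1n\sum_{k<nt_0}\E[\omega_k(\eps\sqrt n)]\le C_{t_0}\sqrt\eps .
\]
Let $\eps\downarrow0$.
\end{proof}

Let $\sf V$ be the span of the vectors $e_{(x,u)}-e_{(x,u')}$ with $x\in\X$ and $u,u'\in\U^*(x)$.

\begin{lemma}
\label{t:pos}
Under Q2$'$, $v^\T\Sigma_\phi v>0$ for every $\phi\in\Phi^*$ and every non-zero $v\in\sf V$.
\end{lemma}

\begin{proof}
The vector $w=R_\phi^\T v$ satisfies $w^\T=v^\T+\beta w^\T PS_\phi$. Hence it is supported on optimal pairs, and $\sum_uw(x,u)=\beta(w^\T P)(x)$. Suppose that $w^\T\Sigma w=0$. By Q2$'$, $w$ has at most one non-zero entry for each state, so
\[
\sum_z|w(z)|=\beta\sum_x|(w^\T P)(x)|\le\beta\sum_z|w(z)| .
\]
Thus $w=0$, and $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}~(iv)]
We use the following theorem of Bass and Pardoux \cite{BP}. Suppose that $\R^d$ is a finite union of disjoint polyhedra, the diffusion matrix is everywhere non-singular and is constant on each polyhedron, and the drift is bounded and measurable. Then the martingale problem is well-posed.

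Let $\cY$ solve \eqref{e:sde}, let $\Xi$ be the orthogonal projection onto ${\sf V}^\perp$, and let $W'$ be an independent Brownian motion. Put $\cY^\eps=\cY+\eps\,\Xi W'$. The policy $\phi[y]$ depends on $y$ only through $\{v^\T y:v\in{\sf V}\}$, so $\phi[\cY^\eps_t]=\phi[\cY_t]$. Hence $\cY^\eps$ solves the martingale problem with zero drift and diffusion matrix $\Sigma_{\phi[y]}+\eps^2\Xi$. This matrix is constant on each of the polyhedra $\{y:\phi[y]=\phi\}$, and is positive definite by Lemma~\ref{t:pos}. The law of $\cY^\eps$ is therefore the same for all solutions $\cY$. Letting $\eps\downarrow0$ proves uniqueness in law.

Weak convergence now follows from (iii), and convergence of moments from (i). The convergence also implies that $\cY_t$ has the law of $\sqrt t\,\cY_1$. Since $\phi[y]$ is invariant under positive scaling of $y$,
\[
\Sigma_\theta=\int_0^1\E[\Sigma_{\phi[\cY_t]}]\,dt=\E[\Sigma_{\phi[\cY_1]}].\qedhere
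\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:minimax}}
\label{s:minimax}

Theorem~\ref{t:main}~(ii) gives $\varrho(\theta;P,c)\le\max_{\phi\in\Phi^*}\trace(\Omega\Sigma_\phi)$ for every model. For the converse, fix $(P,c)\in\mathcal O$, $\phi\in\Phi^*$, and an estimator with $\sup_{\mathcal O}\varrho(\hat\theta;\cdot)<\bar\varrho<\infty$. It suffices to prove that $\bar\varrho\ge\trace(\Omega\Sigma_\phi)$.

Add $\eps\ind\{u\ne\phi(x)\}$ to the cost, with $\eps>0$ so small that the model remains in $\mathcal O$. This leaves $h^*$ and $\Sigma_\phi$ unchanged, and makes $\phi$ the only optimal policy. Keep this cost, again denoted $c$. Let $\mathbb B$ be a small closed ball about $P$, within the stochastic matrices with the given support. For $P'\in\mathbb B$ the model lies in $\mathcal O$ and $\phi$ remains optimal. So $Q^*=(I-\beta P'S_\phi)^{-1}c$ is smooth on $\mathbb B$, and $\Sigma_\phi$ is continuous.

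The scaled risk at time $n$, denoted $\varrho_n(P')$, is continuous in $P'$. The closed sets $\{P':\sup_{n\ge j}\varrho_n(P')\le\bar\varrho\}$, $j\ge1$, cover $\mathbb B$. By Baire's theorem one of them contains an open ball $\mathbb B'$. Fix $P_0\in\mathbb B'$, and a prior density $q$ that is the square of a smooth function with compact support in $\mathbb B'$.

Let $\dot P$ be a direction within this family of matrices, and $\partial$ the derivative in that direction. For any $v\in\R^d$, the van Trees inequality \cite{GL} states that
\[
\int\E_{P'}\bigl[(v^\T(\hat\theta_n-Q^*))^2\bigr]\,q\ \ge\ \frac{\bigl(\int v^\T\partial Q^*\,q\bigr)^2}{\int \mathcal I_n\,q+\int(\partial q)^2/q},
\]
where $\mathcal I_n$ is the Fisher information of $(Z_0,\dots,Z_n)$ in the direction $\dot P$. The score is the martingale $\sum_{k<n}(\dot P/P')(Z_k,X_{k+1})$. Hence $\mathcal I_n/n$ converges boundedly to the continuous function
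\[
\mathcal I(P')=\sum_{z,x'}\varpi_{P'}(z)\dot P(z,x')^2/P'(z,x'),
\]
with the sum taken over the support. Also $\partial Q^*=\beta R_\phi\dot Ph^*$. With all quantities evaluated at $P_0$, choose
\[
\dot P(z,x')=\beta\,\frac{(R_\phi^\T v)(z)}{\varpi(z)}\,P_0(z,x')\,[h^*(x')-P_0h^*(z)].
\]
Then at $P_0$, both $v^\T\partial Q^*$ and $\mathcal I$ equal $v^\T\Sigma_\phi v$.

Write $\Omega=\sum_iv_iv_i^\T$, and add the inequalities for those $v_i$ with $v_i^\T\Sigma_\phi(P_0)v_i>0$. Multiply by $n$, let $n\to\infty$, and then shrink the support of $q$ to $P_0$. The result is $\bar\varrho\ge\trace(\Omega\Sigma_\phi(P_0))$. Shrinking $\mathbb B$ to $P$ completes the proof.
\qed

\subsection{Proof of Prop.~\ref{t:sharp}}
\label{s:sharp}

Equation \eqref{e:Y2} and Lemma~\ref{t:rem} with $a=-\half$ give
\begin{equation}
\E[Y_n]=\sum_{k<n}\E[(\hR_{k+1}-\hR_k)\xi_{k+1}]-\beta\sum_{k<n}\E[R_kL_k]+O(n^{(1-\rho)/2}).
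\label{e:bias}
\end{equation}

(i) Here $L_k=0$, $\Pi=\half I$, $R_k=R:=I+\lambda P$ with $\lambda=\beta/(1-\beta)$, and $\xi_{k+1}=\beta(2X_{k+1}-1)e_{X_k}$. By \eqref{e:dG} and Lemma~\ref{t:gain},
\[
(\hR_{k+1}-\hR_k)\xi_{k+1}=2\gamma_{k+1}R(A_{k+1}-\hA_k)R\xi_{k+1}+O_*(k^{-3\rho/2}).
\]
The term containing $\hA_k$ has zero mean. The vector $A_{k+1}Re_{X_k}$ is $\beta\ind\{X_{k+1}=X_k\}e_{X_k}$ plus a constant multiple of $e_{X_k}$. For $k\ge1$ the states are i.i.d.\ and uniform, so
\[
\E[A_{k+1}R\xi_{k+1}]=\tfrac14\beta^2(-1,1)^\T .
\]
This vector is fixed by $R$, and summation in \eqref{e:bias} proves (i).

(ii) Choose $x$ and distinct $u,u'\in\U^*(x)$, and let $v=e_{(x,u)}-e_{(x,u')}$. Theorem~\ref{t:main} and Lemma~\ref{t:pos} give $\E[(v^\T Y_n)^2]\ge c_0n$ for large $n$, and $\E[(v^\T Y_n)^4]\le Cn^2$. By H\"older's inequality, $\E|v^\T Y_n|\ge c_0\sqrt n$.

Each entry of $n(\uth_n-h^*)$ is bounded above by an entry of $Y_n$, so its mean is at most $Cn^\kappa$. The entry at $x$ is at most $\half[Y_n(x,u)+Y_n(x,u')]-\half|v^\T Y_n|$. Column $x$ of $P$ is non-zero by Q1. Hence for large $n$,
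\begin{equation}
n\,\one^\T\E[P(\uth_n-h^*)]\le-c_0\sqrt n .
\label{e:low}
\end{equation}

Recall that $V_k=K_k\tth_k+J_k=L_k+P(\uth_k-h^*)$. By \eqref{e:V} and Lemma~\ref{t:gain},
\[
(k+1)V_{k+1}-kV_k=K_k(Y_{k+1}-Y_k)-(k+1)T_{k+1}+O_*(k^{-\rho}).
\]
By \eqref{e:Y2} and Lemma~\ref{t:rem}, $\sum_{k<j}\E[K_k(Y_{k+1}-Y_k)]=O(j^\kappa)$. Therefore
\[
\sum_{k<j}(k+1)\E[T_{k+1}]=-j\,\E[V_j]+O(j^\kappa).
\]
By Prop.~\ref{t:boot} there is $j\in[n/2,n]$ with $j\,\E\|L_j\|=O(n^\kappa)$. Apply \eqref{e:low} at this $j$, and then \eqref{e:T} and Lemma~\ref{t:gain}~(ii). For large $n$,
\[
c_0\sqrt n\le\sum_{k<n}(k+1)\one^\T\E[T_{k+1}]\le Cn^{1-\rho}\sum_{k<n}\one^\T\E[L_k]+C .
\]
Thus $\sum_{k<n}\one^\T\E[L_k]\ge c_0n^{\rho-1/2}$. In \eqref{e:bias} we have $R_kL_k\ge L_k$, and the other terms are $O(n^{1-\rho})$. This is $o(n^{\rho-1/2})$ when $\rho>3/4$, which proves (ii).
\qed

\end{document}
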